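# Extra Arrivals Replace Foresight in Online Coalitional Skill Formation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An organizer who assigns agents to tasks as they arrive is at a disadvantage against one who sees all agents first. We ask how many *additional arrivals* make up for this. We study Cohen and Agmon's *online coalitional skill formation* with $m$ discrete skills, hard upper quotas on skill levels, and additive values. We prove that multiplying the number of arrivals by
$$\Lambda=\exp\!\big(O(m\log(1/\varepsilon)+m\log^2(2m))\big)$$
lets an online organizer obtain, in expectation, a $1-\varepsilon$ fraction of the original *integral* optimum in hindsight, without exceeding any quota. The factor does not depend on the number of tasks, the number of levels, the quotas, the values or the distribution. The result holds for i.i.d. agents from an *unknown* distribution. It also holds for independent agents with *known*, possibly different, distributions in any order fixed in advance. Both statements apply to every allocation problem in which an agent receives a bounded number of items, including weighted hypergraph matching. For $m\ge2$ and small $\varepsilon$, a factor of $\varepsilon^{-\Omega(m)}$ is necessary. With two *continuous*, additively aggregated skills, no fixed factor guarantees more than half of the optimum.

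## KEYWORDS

Coalition Formation; Task Allocation; Online Algorithms; Prophet Inequalities; Competition Complexity

## 1 INTRODUCTION

Crowdsourcing platforms and rescue operations build teams from agents who appear one at a time and must be placed at once. Cohen and Agmon [9] model this as *online coalitional skill formation* (**OCSF**). Every agent has a level in each of $m$ skills, and every task prescribes how its coalition should be divided among the levels. The organizer wants to meet these goals while screening few agents.

For a known distribution, their stationary policy fills a coalition of size $B$ with an error of roughly $1/\sqrt B$ in each proportion. For an unknown distribution, their regret bounds grow with the square root of the number of possible skill vectors. These guarantees suit large coalitions with few levels. When a task has only one or two seats per level, the error bound exceeds the proportions themselves.

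Small quotas are difficult for a structural reason. Selecting agents becomes a hypergraph matching problem, whose linear relaxation can overstate the optimum by a factor of order $m$, however many agents arrive (cf. [14]). The appropriate benchmark is therefore the best *integral* coalition structure in hindsight. That structure may exploit rare coincidences between agents whose skills happen to fit together. An online organizer cannot wait for a particular coincidence, since the waiting time grows with the number of levels.

We show that a constant factor more arrivals nevertheless suffices. With $\Lambda$ as in the abstract, our results are as follows.

1. Given $\Lambda$ independent copies of each of $T$ independent agents with *known* distributions, in any order fixed in advance, an online organizer obtains a $1-\varepsilon$ fraction of the expected hindsight optimum for the $T$ agents (Theorem 4.1).
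2. For i.i.d. agents, $\Lambda T$ arrivals suffice even if the distribution is *unknown* (Theorem 5.1). In the original terms of OCSF, goals with integer quotas can be met up to expected average $L^1$ distance $\varepsilon$, within a factor of the same form of the hindsight sample complexity (Corollary 5.3).
3. For $m\ge2$ and $\varepsilon\le1/200$, the factor must exceed $\frac1{10}(200\varepsilon)^{-(m-1)/4}$ (Theorem 6.1). The optimal factor is thus $\varepsilon^{-\Theta(m)}$ when $\varepsilon$ is small in terms of $m$, and $\exp(\tilde\Theta(m))$ for each fixed small $\varepsilon$.
4. For continuous skills, no such factor exists (Theorem 7.1).

The organizer solves one simulated instance offline and cuts the seats of each selected agent into *blocks*. A linear program then recombines blocks of different agents in a way that can be rounded online with almost no loss. The main step is to prove that this program retains almost all of the simulated value. If it did not, its dual would give a short description of a set of unlikely types that many simulated agents nevertheless have.

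## 2 RELATED WORK

OCSF [9] extends the online committee selection model of Do et al. [11] to multiple tasks. Both works measure their stationary and learning policies against a constrained Markov decision process. We compare with the integral optimum and allow arbitrary integer quotas.

Trading information for additional participants goes back to Bulow and Klemperer [8]. In online selection, the required increase is called *competition complexity*. Brustle et al. determine it for a single item, with identical [7] and non-identical [6] distributions. The latter paper raises the question for combinatorial settings and gives first results for bipartite matching with one-sided arrivals and for XOS auctions. Neither setting has complementarities. Later work treats correlated values [12] and cost minimization [1]. In OCSF the seats are complements, as an agent needs one in every skill. To our knowledge, no bound independent of the number of items was known for general bundles of bounded size.

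Without additional arrivals, item prices achieve a ratio of $1/(r+1)$ for bundles of size $r$ [10]; see [18] for recent work on related constraints. The ratio must vanish as $r$ grows [17]. Ratios close to one are known when all capacities are large [16]. Our guarantees allow capacity one.

Several ingredients have precedents. Guiding an online algorithm by the optimum of a simulated instance is standard [13]. Fractional matchings with small codegrees can be rounded almost losslessly [19]. Kahn and Kayll [15] handle large codegrees by partitioning edges, and a related separation of frequent from rare edges is used in stochastic matching [4]. Our counting argument is inspired by the fingerprints of the hypergraph container method [3, 20]. Our rounding rule extends the graph algorithm of Blikstad et al. [5]. Lower bounds built on coincidences appear in [2, 17]. The main new ingredients are the program of Subsection 4.1 and the bound on its value.

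## 3 OCSF WITH HARD QUOTAS

In this section, we define the model and restate it as an allocation problem.

There are $m$ skills, each with finitely many levels, and $k$ tasks. Task $q$ has a budget $B^q$ and an integer quota for every level of every skill. An agent's *type* specifies, for each task, her skill vector and a nonnegative value. As in [9, Section 7], the skill vector may depend on the task. A structure of disjoint coalitions $(C^q)_{q=1}^k$ is *feasible* if it exceeds no budget and no quota. Its value is the sum of its members' values for their tasks.

There are $T$ independent agents, whose types have finitely supported distributions $\mathcal P_1,\dots,\mathcal P_T$. Let $\mathrm{OPT}$ be the expected maximum value of a feasible structure on these agents. Let $\mu_t=\sum_\ell\mathcal P_\ell(t)$ be the expected number of agents of type $t$. We discard types with $\mu_t=0$ and write $\mu(H)=\sum_{t\in H}\mu_t$.

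In the ***$\Lambda$-fold instance***, each $\mathcal P_\ell$ is sampled $\Lambda$ times independently. Budgets and quotas are unchanged. The order of the copies is *oblivious*: it is fixed before the types and the organizer's coins are drawn, and the organizer need not know it. Each arrival is assigned or rejected immediately and irrevocably. The structure must remain feasible on every run.

### 3.1 Seats and Bundles

An *allocation problem of rank $r$* has a finite set of *seats*. Each type has a finite menu of *options*. An option belongs to one type and has a positive value and a nonempty *bundle* of at most $r$ seats. An allocation gives each agent at most one option from her menu, with pairwise disjoint bundles.

OCSF has rank $m+1$. Replace each budget and each quota by that many seats. An option for task $q$ consists of one budget seat and, for every skill, one seat of the agent's level. We prove the upper bounds for general rank $r$.

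## 4 THE ARRIVAL DISTRIBUTIONS ARE *KNOWN*

In this section, we define the linear program (Subsection 4.1), bound its value (Subsection 4.2), and round it online (Subsection 4.3).

**Theorem 4.1.** *For every $r\ge1$ and $\varepsilon\in(0,1/2]$ there is*
$$\Lambda\le\exp\!\big(O(r\log(1/\varepsilon)+r\log^2(2r))\big)\tag{1}$$
*with the following property. For every allocation problem of rank $r$ with independent agents and known distributions, some online algorithm has expected value at least $(1-\varepsilon)\mathrm{OPT}$ on the $\Lambda$-fold instance, under every oblivious order.*

All implicit constants are absolute. It suffices to obtain a ratio of $1-O(\varepsilon)$ for $\varepsilon\le1/100$. Set
$$\gamma=(\varepsilon/r)^3,\qquad \delta=\gamma^2,\qquad \eta=\gamma^3 .$$
We repeatedly use the following fact about any set $X$ of at most $r$ elements:
$$\sum_{\emptyset\ne A\subseteq X}(2r)^{-|A|}\le e^{1/2}-1<1.\tag{2}$$

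### 4.1 A Linear Program Around a Reference Allocation

Draw a sample of the $T$ agents. Let $M$ be any allocation for this sample, viewed as a set of options with total value $w(M)$. We call $M$ the *reference allocation*.

- A *block* is a nonempty subset of the bundle of some $h\in M$. A *pattern* of $h$ is a possibly empty family of disjoint blocks in its bundle.
- Every seat also defines a *loose unit*, which is distinct from the singleton block on that seat. A *unit* is a block or a loose unit. For a unit $u$ with $|u|$ seats, let $\phi(u)=(2r)^{-|u|}$.
- A *form* $f$ is any option together with a partition of its bundle into units. It inherits the option's type $t(f)$ and value $w_f$, and we also write $f$ for its set of units. It is *proper* if each of its blocks lies in a reference bundle that meets no other unit of $f$.
- A *group* $A$ is a nonempty set of disjoint units with at most $r$ seats in total, and $|A|$ is its number of units. A group without blocks is *loose*. Otherwise its *anchor* is its largest block, with ties broken by a fixed order on sets of seats.

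Define
$$\omega(A)=\prod_{u\in A,\ u\text{ not the anchor}}\eta\,\phi(u).$$

The program has a variable $x_f\ge0$ for each proper form, and a variable $z_{h,\pi}\ge0$ for each $h\in M$ and each pattern $\pi$ of $h$. Write $x(t)$ for the total weight of the forms of type $t$, and $x(A)$ for that of the forms containing $A$. For a block $b$ of $h$, put
$$c_b(z)=\varepsilon\phi(b)+\sum_{\pi\ni b}z_{h,\pi}.$$
Let $\mathrm{cap}_z(A)=\omega(A)c_b(z)$ if $A$ has anchor $b$, and $\mathrm{cap}_z(A)=\omega(A)$ if $A$ is loose. For a parameter $\lambda$, the program is
$$\begin{aligned}\max\quad&\mathrm{val}(x)=\textstyle\sum_f w_fx_f\\ \text{s.t.}\quad&x(t)\le\lambda\mu_t&&\forall t,\\ &x(A)\le \mathrm{cap}_z(A)&&\forall A,\\ &\textstyle\sum_\pi z_{h,\pi}\le1&&\forall h\in M.\end{aligned}\tag{3}$$

A frequent type can keep its whole bundle as one block and wait for a copy of itself. Bundles of rare types can be cut up and recombined, provided that no two units are used together too often. Loose units let other agents make light use of any seat.

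### 4.2 Analysis of the Linear Program

**Lemma 4.2.** *There is an integer $\lambda$, depending only on $r,\varepsilon$ and bounded as in (1), for which the expected optimum of (3) is at least $(1-O(\varepsilon))\,\mathbb E[w(M)]$. This holds however $M$ is chosen from the sample.*

Proof. Set $Q=6r/\varepsilon$, $L=10/\varepsilon^2$, and
$$\sigma=(QL)^{-2r}\Big(\frac{\eta}{2r}\Big)^{3r}(2r)^{-r\log_2(2r)},\qquad \lambda=\Big\lceil\frac{4rL\,e^{2r+1}}{\varepsilon^2\sigma^2}\Big\rceil .$$
This $\lambda$ satisfies (1).

***Step 1: Duality.*** Delete the term $\varepsilon\phi(b)$ from each $c_b(z)$, which can only lower the optimum. Let $\Phi$ be the resulting optimum. By duality, there are $a_t,y_A,\rho_h\ge0$ with
$$\Phi=\lambda\sum_t\mu_ta_t+\sum_{A\text{ loose}}\omega(A)y_A+\sum_{h\in M}\rho_h,\tag{4}$$
$$a_{t(f)}+\sum_{\emptyset\neq A\subseteq f}y_A\ge w_f\quad\text{for each proper form }f,\tag{5}$$
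$$\sum_{A\text{ with anchor in }\pi}\omega(A)y_A\le\rho_h\quad\text{for each pattern }\pi\text{ of }h.\tag{6}$$

Call $h\in M$ *deficient* if $\rho_h\le(1-\varepsilon)w_h$. By (4), the other members of $M$ have total value at most $\Phi/(1-\varepsilon)$.

An option has *scale* $W\in\{2^j:j\in\mathbb Z\}$ if its value lies in $[W,2W)$. Let $R_W$ be the set of deficient options of scale $W$. At scale $W$, call a type *expensive* if $a_t\ge\varepsilon W/4$, and a group *expensive* if $y_A\ge(\varepsilon W/4)(2r)^{-|A|}$. Put $\bar\omega(A)=\omega(A)(2r)^{-|A|}$ and
$$\Gamma_W=\lambda\sum_{t\text{ expensive}}\mu_t+\sum_{A\text{ loose, expensive}}\bar\omega(A).$$
Summing a geometric series for each type and each loose group gives
$$\sum_W W\,\Gamma_W\le 8\Phi/\varepsilon .\tag{7}$$
Call $W$ *critical* if $|R_W|>\varepsilon^2\Gamma_W$. By (7), the deficient options of noncritical scales have total value at most $16\varepsilon\Phi$. It remains to bound the critical scales. Fix $W$ and $n\ge1$.

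***Step 2: Critical scales have cheap covers.*** A *state* is a family of disjoint nonempty sets of seats, each with a price. Prices are multiples of $\varepsilon W/(2r)$ between $0$ and $2W+\varepsilon W/(2r)$, so there are at most $Q$ possible prices. We define forms and groups *over a state* by treating its sets as blocks. A form over a state is *underpriced* if it has scale $W$ and the prices of its blocks sum to at most $w_f-\varepsilon W/2$. A group is *nontrivial* unless it consists of a single block.

A *cover* of a state is a set $H$ of types and a family $\mathcal L$ of nontrivial groups such that every underpriced form has its type in $H$ or contains a member of $\mathcal L$. Its cost is $\lambda\mu(H)+\sum_{A\in\mathcal L}\bar\omega(A)$.

These definitions do not involve the sample. In particular, a state does not record which of its blocks come from the same agent. We may therefore fix, before sampling, a minimum-cost *canonical cover* for every state.

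Suppose that $W$ is critical and $|R_W|=n$. Choose any pattern $\pi_h$ for each $h\in R_W$. Form a state from their blocks, pricing $b$ at $y_{\{b\}}$ rounded up to the price grid. This is possible because $\omega(\{b\})=1$, so (6) gives $y_{\{b\}}<2W$. We claim two properties.

*(a) Each $h\in R_W$, partitioned into $\pi_h$ and loose units, is underpriced.* By (6), its prices sum to at most $\rho_h+\varepsilon W/2\le w_h-\varepsilon W/2$.

*(b) The canonical cover costs at most $Ln$.* By (2) and (5), a proper underpriced form has an expensive type or contains an expensive nontrivial group. The expensive types and expensive loose groups cost $\Gamma_W<n/\varepsilon^2$. By (6), the expensive groups anchored in $\pi_h$ cost at most $4\rho_h/(\varepsilon W)\le8/\varepsilon$ for each $h$.

An improper form contains a block of some $\pi_h$ and another unit inside the bundle of $h$. There are at most $2r^2$ such pairs for each $h$, and each costs at most $(2r)^{-2}$. Adding them gives a cover of cost at most $n/\varepsilon^2+8n/\varepsilon+n\le Ln$.

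***Step 3: Critical scales are unlikely.*** Still assuming that $W$ is critical and $|R_W|=n$, start with all patterns empty and run $2r$ rounds. In round $i$, let $(H_i,\mathcal L_i)$ be the canonical cover of the current state. Call $h\in R_W$ *caught* if its type lies in $H_1\cup\dots\cup H_i$. By (a), the current form of every uncaught $h$ contains some $A\in\mathcal L_i$. Choose one such $A$ for each uncaught $h$, and merge its units into a single block, priced as in Step 2.

A merge either reduces the number of units of $h$ or turns one loose unit into a block. Hence $h$ undergoes at most $2r-1$ merges, and every $h$ is eventually caught. Thus $n$ distinct sampled agents have types in $H=\bigcup_iH_i$. By (b),
$$\mu(H)\le 2rLn/\lambda .$$

The *transcript* records, for each round, the chosen subset of $\mathcal L_i$ and the prices of the new blocks. It determines all states, and hence $H$. We count the transcripts that can occur, over all samples.

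Give a transcript the weight $\prod\bar\omega(A)/(QL)$, where the product runs over its merges. By (b), the possible choices in one round have total weight at most
$$\prod_{A\in\mathcal L_i}\big(1+\bar\omega(A)/L\big)\le e^n.$$
All transcripts together therefore weigh at most $e^{2rn}$.

Now consider the merges of a single $h$. There are fewer than $2r$ of them, and they absorb at most $3r$ units in total. A seat is absorbed as a loose unit at most once. It is absorbed within a non-anchor block at most $\log_2r$ times, because its block at least doubles each time. These merges therefore contribute a factor of at least $\sigma$. Every transcript weighs at least $\sigma^n$, so there are at most $(e^{2r}/\sigma)^n$ transcripts.

For a fixed $H$, independence implies that at least $n$ agents have types in $H$ with probability at most $\mu(H)^n/n!\le(2erL/\lambda)^n$. A union bound and the choice of $\lambda$ give
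$$\Pr[\,W\text{ is critical and }|R_W|=n\,]\le(\varepsilon^2\sigma/2)^n.\tag{8}$$

***Step 4: Summing over scales.*** Let $\mu_W$ be the total $\mu$-weight of the types that have an option of scale $W$. By (8) and the bound $\mathbb E|R_W|\le\mu_W$,
$$\mathbb E\big[\,|R_W|\,\mathbb 1_{\{W\text{ critical}\}}\big]\le\min\{\mu_W,\varepsilon^2\sigma\}\le\varepsilon^2\min\{\lambda\mu_W,\sigma\}.$$

Every option has a proper form consisting only of loose units. By (2) and (5), either all types counted in $\mu_W$ are expensive, or some loose group is expensive. Every loose group has $\bar\omega(A)\ge(\eta/(4r^2))^r\ge\sigma$. Hence $\Gamma_W\ge\min\{\lambda\mu_W,\sigma\}$ for every sample.

By (7), the deficient options of critical scales thus have expected value at most $16\varepsilon\,\mathbb E[\Phi]$. Altogether,
$$\mathbb E[w(M)]\le\Big(\frac1{1-\varepsilon}+32\varepsilon\Big)\mathbb E[\Phi].\qquad\square$$

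### 4.3 Rounding the Program Online

Units may overlap, so we first choose a disjoint family of them. Given $M$ and $z$, make the following independent choices.

- Each seat is *reserved* with probability $\varepsilon/r$.
- Each $h\in M$ draws a pattern. Pattern $\pi$ has probability $z_{h,\pi}/(1+\varepsilon)$, and each one-block pattern $\{b\}$ has additional probability $\varepsilon\phi(b)/(1+\varepsilon)$. The remaining probability, which is nonnegative by (2), goes to the empty pattern.

A loose unit is *open* if its seat is reserved. A block is *open* if it belongs to a drawn pattern and contains no reserved seat. Open units are pairwise disjoint.

Let $\lambda_1=\lceil\lambda(4r/\varepsilon)^r\rceil$. Let $\mathrm{cap}^*(A)=1-2\varepsilon$ if $|A|=1$, and $\mathrm{cap}^*(A)=\delta^{|A|-1}$ otherwise. A ***plan*** is a vector $\tilde x\ge0$ on the forms made of open units, with $\tilde x(t)\le\lambda_1\mu_t$ for all $t$ and $\tilde x(A)\le\mathrm{cap}^*(A)$ for all $A$.

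**Lemma 4.3.** *Let $(x,z)$ be feasible for (3), and open units according to $z$. There is a plan $\tilde x$, depending on the open units, with $\mathbb E[\mathrm{val}(\tilde x)]\ge(1-O(\varepsilon))\mathrm{val}(x)$.*

Proof. Let $p_u$ be the probability that $u$ is open, and let $p(A)=\prod_{u\in A}p_u$. We have $p_b\ge(1-2\varepsilon)c_b(z)$ for blocks, and $p_u\ge\varepsilon\phi(u)/2$ for all units. With $x'=(1-2\varepsilon)x$ and $\delta_0=2\eta/\varepsilon$, feasibility gives
$$x'(A)\le\delta_0^{|A|-1}p(A).\tag{9}$$

Set $X_f=x'_f/p(f)$ if all units of $f$ are open, and $X_f=0$ otherwise. The units of a proper form are open independently, so $\mathbb E X_f=x'_f$. Since $p(f)\ge(\varepsilon/(4r))^r$, we always have $X(t)\le\lambda_1\mu_t$.

A *cluster* is a reference bundle or a single seat outside all reference bundles. The random choices in different clusters are independent. Reveal at most $2r$ clusters, and let $N$ be their set of open units, so $|N|\le2r^2$. If $A'$ is the set of revealed units of a proper form $f$, the conditional mean of $X_f$ is $x'_f/p(A')$ when $A'\subseteq N$, and zero otherwise.

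Put $\zeta=(1+\delta_0)^{2r^2}-1$, and consider the conditional mean of $X(A)$ for a group $A\subseteq N$. By (9), the forms with $A'=A$ contribute at most $\delta_0^{|A|-1}$. Summing (9) over the supersets of $A$ in $N$, the other forms contribute at most $\zeta\delta_0^{|A|-1}$.

Now fix a proper form $f$, and condition on an outcome of its clusters in which $f$ is open. For $u\in f$, the conditional mean $\ell$ of $X(\{u\})$ is at most $1+\zeta$. Revealing also the clusters of a form $f'\ni u$ determines $X_{f'}$ and leaves this mean at most $\ell+\zeta$. Indeed, the forms whose only revealed unit is $u$ contribute what they did before. The conditional second moment is therefore at most $\ell(\ell+\zeta)$, and the variance is at most $2\zeta$.

Call $A$ *overloaded* if $|A|=1$ and $X(A)>1+\varepsilon$, or if $|A|\ge2$ and $X(A)>\delta^{|A|-1}$. By the inequalities of Chebyshev and Markov, $f$ contains an overloaded group with conditional probability at most
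$$\frac{8r\zeta}{\varepsilon^2}+2\sum_{j\ge2}\binom rj\Big(\frac{\delta_0}{\delta}\Big)^{j-1}=O(\varepsilon).$$
Delete every form that contains an overloaded group, and multiply the remaining weights by $1-3\varepsilon$. The result is the required plan. □

Next, we turn fractional weights into proposals by actual agents. Let
$$c_0=(\eta/(2r))^r,\qquad D=\lceil 2^{r+2}/(\varepsilon^3c_0)\rceil .$$
Both $\mathrm{cap}_z$ and $\mathrm{cap}^*$ are everywhere at least $c_0$.

**Lemma 4.4.** *Let $\lambda'$ be a positive integer and let $\mathrm{cap}\ge c_0$. Suppose that $x(t)\le\lambda'\mu_t$ and $x(A)\le\mathrm{cap}(A)$ for all $t$ and $A$. On the $\lambda'D$-fold instance, an online rule can keep at most one form per agent, of her own type, so that every group $A$ lies in at most $D\,\mathrm{cap}(A)$ kept forms. Their expected total value is at least $(1-\varepsilon)^2D\,\mathrm{val}(x)$.*

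Proof. An agent of type $t$ proposes at most one form, choosing $f$ of type $t$ with probability $(1-\varepsilon)x_f/(\lambda'\mu_t)$. The proposal is kept unless this would violate a bound. In expectation, $f$ is proposed $(1-\varepsilon)Dx_f$ times.

Condition on one proposal $f$ and fix a group $A\subseteq f$. The number of other proposals containing $A$ is a sum of independent indicators, with mean at most $(1-\varepsilon)D\,\mathrm{cap}(A)$. By Chebyshev's inequality, it exceeds $D\,\mathrm{cap}(A)-1$ with probability at most $4/(\varepsilon^2Dc_0)\le\varepsilon2^{-r}$. A union bound over $A$ shows that the proposal is kept with probability at least $1-\varepsilon$. □

Finally, we select disjoint proposals. The multiplicative update below is that of [5]. We add a limit on pairs, since two sets may now share several units.

**Lemma 4.5.** *Let $A_1,A_2,\dots$ be a finite sequence of groups, fixed in advance and revealed online. Suppose that every group $A$ is contained in at most $D\,\mathrm{cap}^*(A)$ of them. An online rule selects members of the sequence that share no unit, each with probability at least $(1-O(\varepsilon))/D$.*

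Proof. Maintain a number $F_u$ for each unit, initially $1$. Let $F_u(s)$ be its value before step $s$, and let $F_A(s)=\prod_{u\in A}F_u(s)$. Writing $p_j$ for the selection probability used at step $j$, define
$$Y_u(s)=\frac1D\sum_{j<s:\ u\in A_j}F_{A_j\setminus\{u\}}(j),\qquad Z_{uv}(s)=\sum_{j<s:\ u,v\in A_j}p_j .$$
Step $s$ is *enabled* if $Y_u(s)\le1-\varepsilon$ for all $u\in A_s$, and $Z_{uv}(s)\le\gamma$ for all distinct $u,v\in A_s$. Set $p_s=F_{A_s}(s)/D$ if the step is enabled, and $p_s=0$ otherwise. With probability $p_s$, select $A_s$ and set $F_u=0$ for all $u\in A_s$. Otherwise, divide these $F_u$ by $1-p_s$. Clearly, no unit is selected twice.

***Boundedness.*** Let $K=2/\varepsilon$, and note that $K^r/D\le\gamma$. We show by induction that $F_u\le K$, and hence $p_s\le\gamma$. While $F_u>0$, each step lowers $1/F_u$ by at most the increase in $Y_u$, and only enabled steps lower it. After such a step, $1/F_u\ge1-(1-\varepsilon)-\gamma\ge\varepsilon/2$. It also follows that $Z_{uv}\le2\gamma$ throughout.

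***Moments.*** For distinct units $u_1,\dots,u_n$ with $n\le3r$, and fixed times $s_1,\dots,s_n$,
$$1\le\mathbb E\prod_iF_{u_i}(s_i)\le\theta,\qquad\text{where }\theta=e^{18\gamma r^2}.\tag{10}$$
To see this, freeze the $i$-th factor at time $s_i$. If $n_s$ unfrozen factors belong to $A_s$, step $s$ multiplies the product by $(1-p_s)^{-(n_s-1)_+}$ in conditional expectation. This proves the lower bound. Moreover, the product becomes a martingale when multiplied by $\prod_s(1-p_s)^{(n_s-1)_+}$. This multiplier is at least $\exp\!\big(-2\sum_sp_s\binom{n_s}2\big)\ge1/\theta$, because $Z_{uv}\le2\gamma$. The upper bound follows.

***Disabled steps.*** Fix $s$, write $A=A_s$, and omit the argument $s$. Fix $u\in A$, and let $\ell\le1-2\varepsilon$ be the number of earlier groups containing $u$, divided by $D$. Put $\xi=(1+K\delta)^{2r}-1$. For any set $N$ of at most $2r$ units with $u\notin N$, the hypothesis gives
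$$\frac1D\sum_{j<s:\ u\in A_j}K^{|A_j\cap N|}\le\ell+\sum_{\emptyset\ne C\subseteq N}(K\delta)^{|C|}\le\ell+\xi.\tag{11}$$

Expand $F_AY_u^2$, and bound each repeated occurrence of a unit by $K$. Applying (10) and then (11) twice gives $\mathbb E[F_AY_u^2]\le\theta(\ell+\xi)^2$. Keeping only the terms with $A_j\cap A=\{u\}$ gives $\mathbb E[F_AY_u]\ge\ell-r\delta$. Also, $\mathbb E F_A\le\theta$. Therefore
$$\mathbb E\big[F_A(Y_u-\ell)^2\big]=O(\gamma r^2+rK\delta).$$
For distinct $u,v\in A$, the same expansion gives
$$\mathbb E[F_AZ_{uv}]\le\frac\theta D\sum_{j<s:\ u,v\in A_j}K^{|A_j\cap A|}\le\theta K^2\delta(1+\xi).$$
A disabled step has $Y_u-\ell>\varepsilon$ for some unit or $Z_{uv}>\gamma$ for some pair. Hence
$$\mathbb E\big[F_A\mathbb 1_{\{s\text{ disabled}\}}\big]=O\Big(\frac{\gamma r^3+r^2K\delta}{\varepsilon^2}+\frac{r^2K^2\delta}{\gamma}\Big)=O(\varepsilon).$$
Since $\mathbb EF_A\ge1$, we obtain $\mathbb Ep_s\ge(1-O(\varepsilon))/D$. □

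> **Algorithm 1** Recombine
>
> 1. Simulate $T$ agents and compute an optimal allocation $M$ for them.
> 2. Solve (3), open units, and compute the plan of Lemma 4.3.
> 3. As agents arrive, apply Lemma 4.4 to this plan, with $\lambda'=\lambda_1$ and $\mathrm{cap}^*$.
> 4. Pass each kept form to the rule of Lemma 4.5. If it is selected, give the agent its option.

Proof of Theorem 4.1. Run Algorithm 1 with $\Lambda=\lambda_1D$, which satisfies (1). Selected forms use distinct open units, so their bundles are disjoint. The sequence of kept forms does not depend on the coins of line 4, so Lemma 4.5 applies conditionally on it. Since $\mathbb E[w(M)]=\mathrm{OPT}$, Lemmas 4.2–4.5 give expected value at least $(1-O(\varepsilon))\mathrm{OPT}$. □

## 5 THE ARRIVAL DISTRIBUTION IS *UNKNOWN*

In this section, agents are i.i.d. and the organizer knows only $T$ and the seats. There may be too few arrivals to see any type twice, so the distribution cannot be estimated. We learn only the pattern weights $z$.

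**Theorem 5.1.** *For every $r\ge1$ and $\varepsilon\in(0,1/2]$, there are a factor $\Lambda$ satisfying (1) and an online algorithm with the following property. For every allocation problem of rank $r$ with i.i.d. agents, the algorithm obtains expected value at least $(1-\varepsilon)\mathrm{OPT}$ from $\Lambda T$ arrivals, without knowing their distribution.*

We use a known result for large capacities.

**Theorem 5.2 (Kesselheim et al. [16]).** *A known number of requests arrive in uniformly random order. Each offers options with nonnegative values, of which at most one may be chosen. Each option uses one unit of each of at most $d$ resources, and every capacity is at least $C$. There is an online algorithm that makes integral choices, respects all capacities, and obtains in expectation a $1-O(\sqrt{(1+\log d)/C})$ fraction of the fractional optimum.*

> **Algorithm 2** LearnRecombine
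>
> 1. Reject $T$ agents and compute an optimal allocation $M$ for them.
> 2. Reject $J=\lceil r(2r)^r/\varepsilon^4\rceil$ batches of $\lambda DT$ agents. For each batch, solve (3) over its agents' forms, replacing the type constraints by a total weight of at most $1/D$ per agent.
> 3. Average the $J$ vectors of pattern weights to obtain $\bar z$, and open units according to $\bar z$.
> 4. Run the algorithm of Theorem 5.2 on the next $\lambda_1DT$ agents. Options are forms made of open units. Each group $A$ is a resource of capacity $D\,\mathrm{cap}^*(A)$, used by the forms containing it.
> 5. Pass each chosen form to the rule of Lemma 4.5. If it is selected, give the agent its option.

Proof of Theorem 5.1. Algorithm 2 uses $\Lambda=1+J\lambda D+\lambda_1D$, which satisfies (1). Its allocation is feasible for the same reason as before. Condition on $M$, and let $\Psi$ be the optimum of (3) for the true distribution.

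Apply Lemma 4.4 to an optimal solution of (3), and give each kept form weight $1/D$. This shows that a batch program has expected optimum at least $(1-\varepsilon)^2\Psi$. Let $(x^*,z^*)$ be the expectation of the computed batch solution, with weights added over agents of the same type. A batch contains $\lambda D\mu_t$ agents of type $t$ in expectation, and $\mathrm{cap}_z$ is affine in $z$. Thus $(x^*,z^*)$ is feasible for (3), and $\mathrm{val}(x^*)\ge(1-\varepsilon)^2\Psi$.

Call a block $b$ *short* if $c_b(\bar z)<(1-\varepsilon)c_b(z^*)$. In one batch, $\sum_{\pi\ni b}z_{h,\pi}$ lies in $[0,1]$, so its variance is at most $c_b(z^*)$. The batches are independent, and Chebyshev's inequality gives
$$\Pr[b\text{ is short}]\le\frac1{J\varepsilon^2c_b(z^*)}\le\frac{(2r)^r}{J\varepsilon^3}\le\frac\varepsilon r .$$
Delete from $(1-\varepsilon)x^*$ all forms with a short block. The result is feasible for (3) together with $\bar z$, and its expected value is at least $(1-\varepsilon)^4\Psi$.

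By Lemma 4.3, the units opened in line 3 admit a plan of expected value at least $(1-O(\varepsilon))\Psi$. The organizer need not know this plan. By Lemma 4.4, its existence implies that the packing problem in line 4 has expected optimum at least $(1-O(\varepsilon))D\Psi$.

Given their multiset, i.i.d. requests are in uniformly random order. Theorem 5.2 applies with $d=2^r$ and $C=Dc_0$, and loses only an $O(\varepsilon)$ fraction. Lemma 4.5 then yields expected value at least $(1-O(\varepsilon))\Psi$. Averaging over $M$ and applying Lemma 4.2 completes the proof. □

**Remark 1.** *Neither proof uses the optimality of $M$ except through $\mathbb E[w(M)]=\mathrm{OPT}$. Both algorithms therefore retain a $1-\varepsilon$ fraction of the expected value of any offline solver, which they call only once.*

### 5.1 Sample Complexity and Distance from the Goals

We return to the objective of [9]. Each agent has one skill vector. Task $q$ has a goal $g^q$, whose entry $g^q_{i,j}$ is the desired fraction of members with level $j$ in skill $i$. Let $\mathrm{cov}(C)$ be the corresponding vector of fractions in coalition $C$. Let $\mathcal T^*$ be the first time at which the arrivals contain disjoint coalitions of sizes $B^q$ that meet all goals exactly.

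**Corollary 5.3.** *Let $\varepsilon\in(0,1/2]$. Suppose that agents are i.i.d., all $B^qg^q_{i,j}$ are integers, and $\mathbb E[\mathcal T^*]<\infty$. Without knowing the distribution, an online organizer can form coalitions of sizes exactly $B^q$ with*
$$\mathbb E\Big[\frac1k\sum_q\|\mathrm{cov}(C^q)-g^q\|_1\Big]\le\varepsilon ,$$
*while screening at most $\exp(O(m\log(1/\varepsilon)+m\log^2(2m)))\cdot\mathbb E[\mathcal T^*]$ agents in expectation.*

Proof. Put $\varepsilon'=\varepsilon/(4m)$. Observe $\lceil1/\varepsilon'\rceil$ independent copies of $\mathcal T^*$, rejecting everyone, and let $T$ be their maximum. By symmetry, a fresh copy exceeds $T$ with probability at most $\varepsilon'$.

Use the quotas $B^qg^q_{i,j}$, and give value $1/(kB^q)$ to each assignment to task $q$. Averaged over $T$, we have $\mathrm{OPT}\ge1-\varepsilon'$. Theorem 5.1 with accuracy $\varepsilon'$ leaves an expected average fraction of at most $2\varepsilon'$ of the places vacant. Fill these with the next arrivals, of which at most $\sum_qB^q\le T$ are needed.

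Filling a fraction $v$ of a coalition arbitrarily causes $L^1$ error at most $2v$ per skill, which gives the distance bound. The expected number of arrivals is at most $(\Lambda+2)\lceil1/\varepsilon'\rceil\,\mathbb E[\mathcal T^*]$. □

## 6 THE COST OF MANY SKILLS

The experiments in [9] suggest that greater diversity in skills harms the assignments. Our upper bounds show that additional *levels* do not increase the required factor beyond a constant. In this section, we show that additional *skills* increase it exponentially.

**Theorem 6.1.** *Let $m\ge2$ and $0<\varepsilon\le1/200$. There is an instance with $m$ skills, one task, unit quotas and a known i.i.d. distribution on which expected value $(1-\varepsilon)\mathrm{OPT}$ requires*
$$\Lambda>\tfrac1{10}(200\varepsilon)^{-(m-1)/4}.$$

Proof. Let $\ell=m-1$ and $n=\lfloor1/(25\varepsilon)\rfloor$. Greedily choose words in $[n]^\ell$ at pairwise Hamming distance greater than $\ell/2$. Each word excludes at most $2^\ell n^{\ell/2}$ words, so we obtain $N\ge(n/4)^{\ell/2}\ge(200\varepsilon)^{-\ell/2}$ of them.

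Index the skills modulo $m$. For each side $c\in\{0,1\}$, skill $c$ has a *selector* level. For $i\in[\ell]$ and $a\in[n]$, skill $i+c$ has a level $(i,a,c)$. All quotas are one, and the budget is not binding. There are two kinds of types.

- A *common* type $(i,a)$ has levels $(i,a,0)$ and $(i,a,1)$, private levels in the other skills, and value $1$.
- A *rare* type is a chosen word $(a_1,\dots,a_\ell)$ with a side $c$. It has the selector of side $c$, the levels $(i,a_i,c)$ for all $i$, and value $3\ell/4$.

The common types together have value $\ell n$. A feasible coalition has at most one rare agent per side. One rare agent displaces $\ell$ common types, and two with different words displace more than $3\ell/2$. The value therefore exceeds $\ell n$ only if the coalition contains both sides of one word. In that case its maximum is $\ell n+\ell/2$.

Give each rare type probability $1/(T\sqrt N)$, and divide the rest equally among the common types. As $T\to\infty$, all common types appear with probability tending to one. The rare counts tend to independent Poisson variables of mean $1/\sqrt N$. Some word then appears on both sides with limiting probability at least $1-(1-\frac1{4N})^N>1/5$. Hence $\mathrm{OPT}\ge\ell n+\ell/10$ for large $T$.

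After an online organizer accepts a first rare agent, the other side of her word arrives with probability at most $\Lambda/\sqrt N$. If $\Lambda\le\sqrt N/10$, the expected online value is at most $\ell n+\ell/20$. The ratio is then at most $1-1/(20n+2)<1-\varepsilon$. □

## 7 DISCUSSION: CONTINUOUS SKILL DOMAINS

Cohen and Agmon also consider real-valued skills, evaluating a coalition by the sum of its members' vectors, and argue for the advantages of discrete domains. Since our bounds do not depend on the number of levels, one might expect them to extend to this model. They do not.

**Theorem 7.1.** *Consider two continuous skills, one task and unit values, where the sum of the coalition's skill vectors may not exceed $(1,1)$ in either coordinate. For every $\Lambda$ and $\varepsilon>0$, there is a known i.i.d. instance on which $\Lambda T$ arrivals give expected online value at most $(1/2+\varepsilon)\mathrm{OPT}$.*

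Proof. Let the skill vector be $(a,1-a)$, with $a$ uniform on $\{j/(2N+1):j\in[2N]\}$. Two agents fit together exactly when their values of $a$ sum to one, and three never do. Take $T=\lceil N^{2/3}\rceil$. By the birthday bound, a compatible pair appears with probability tending to one as $N\to\infty$, so $\mathrm{OPT}\to2$. After the first acceptance, a compatible agent arrives with probability at most $\Lambda T/(2N)\to0$. □

## 8 CONCLUSIONS AND FUTURE WORK

With a bounded number of discrete skills, a constant factor more arrivals recovers almost all of the expected hindsight optimum under hard quotas. For i.i.d. agents, it also removes the need to know the distribution. For $m\ge2$, the factor is polynomial in $1/\varepsilon$, with degree $\Theta(m)$.

Our constants are far from practical, and we do not know whether the term $m\log^2(2m)$ in the exponent is needed. The guarantee concerns total value, or average distance, and a comparable guarantee for all tasks simultaneously remains open. It is also open whether a bounded number of samples per agent can replace known distributions under an arbitrary order, and whether the result can be achieved truthfully when values are private.
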